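\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{On the Cube-Root Bound for Deadlock Detection Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributed system that looks for deadlocks too often wastes messages on detection, and one that looks too seldom lets its deadlocks grow. Ling, Chen and Chiang found that the best detection frequency is ${\cal O}((\lambda n)^{1/3})$, where $n$ is the number of processes, $\lambda$ is the deadlock formation rate, a detection takes $2n^2$ messages, and resolving a deadlock of size $n_D$ takes ${\cal O}(nn_D^2)$. This paper proves the bound by one comparison: above the cube-root threshold, it is cheaper to skip every second detection. The comparison uses no formula for the cost, no derivative and no series, and deadlock formation need not be Poisson. It assumes that a deadlock of age $t$ has size ${\cal O}(nt)$, which is weaker than the growth assumption implicit in the original proof and cannot be omitted. If the resolution cost also increases strictly to a limit of order $n^3$, a short convexity argument shows that the optimal frequency exists and is unique for large $\lambda n$.
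\end{abstract}

\noindent {\bf Keywords/Index Terms:} Deadlock detection frequency, Message overhead, Period doubling

\section{Introduction}

Processes that share resources can end up waiting for one another in a cycle. A system that permits such deadlocks has to run a detection algorithm from time to time and break the deadlocks it finds \cite{Singhal}. Each run consumes messages whether or not it finds anything. Between runs, an unnoticed deadlock blocks more processes and becomes more expensive to break. The detection frequency must balance these two expenses.

Ling, Chen and Chiang \cite{LCC} gave a stochastic model of this tradeoff. Their main result \cite[Theorem~2]{LCC} concerns a system of $n$ processes in which deadlocks form at rate $\lambda$, detection costs $2n^2$ messages, and resolving a deadlock of size $n_D$ costs ${\cal O}(nn_D^2)$. It bounds the optimal frequency by ${\cal O}((\lambda n)^{1/3})$. The proof computes the average cost exactly, expands it in a power series, differentiates, and estimates the root of the resulting equation.

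This paper shows that none of these steps is needed for the bound. Suppose a deadlock of age $t$ has size ${\cal O}(nt)$, as it does under the assumptions used in \cite{LCC}. Doubling the detection interval from $T$ to $2T$ saves $n^2/T$ detection messages per unit time. After the doubling, no deadlock is older than $2T$, so all resolutions together cost ${\cal O}(\lambda n^3T^2)$ per unit time. If $T$ is optimal, the saving cannot exceed this amount. Hence $1/T^3={\cal O}(\lambda n)$.

Section~2 compares this argument with earlier ones, and Section~3 sets out the model and its assumptions. Section~4 proves the bound in Lemma~\ref{lem:bounds} and Theorem~\ref{thm:main}(a). The remainder of that section treats, under the additional hypotheses stated there, existence and uniqueness of the optimum, sharpness of the exponent, and random scheduling. Section~5 concludes. No result of \cite{LCC} is used in the proofs.

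\section{Background}

The two message complexities come from specific algorithms. The detection algorithm of Kshemkalyani and Singhal \cite{KS} sends at most $2n^2$ messages, and the resolution algorithm of Gonz\'alez de Mend\'{\i}vil {\it et al.}\ \cite{Mendivil} sends ${\cal O}(nn_D^2)$. We take both figures as part of the model.

The analysis in \cite{LCC} parallels the work of Ling and Mi \cite{LM} on cache refreshing, which already contains the exact cost formula, the equation for the optimal interval, and the comparison of fixed with random intervals. Both papers derive the formula by summing gamma densities, and obtain a unique optimum from the sign of a derivative. The cube-root bound is then extracted in \cite{LCC} from a Maclaurin expansion, with the optimal interval taken to be small.

An objective of the same form arises in periodic replacement with minimal repair, studied by Barlow and Hunter \cite{BH}. The standard tool there is Berg's marginal cost rule \cite{Berg}, which says that average cost equals marginal cost at the optimum; see Aven and Dekker \cite{AD} and Frenk {\it et al.}\ \cite{FDK} for general treatments. Sun and Cyr \cite{SC} give a related threshold rule for data freshness. In the notation below the rule reads $C(T^*)=\lambda C_R(T^*)$. Combining it with $C(T^*)\ge C_D/T^*$ is the shortest route to the cube-root bound that we can assemble from this literature. That route still requires the cost function to be computed and differentiated.

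\begin{table}[htb]
\centering
\begin{tabular}{||l|c|c|c||}\hline\hline
Ingredient & Series \cite{LCC} & Marginal cost rule & Doubling\\ \hline\hline
Exact formula for the average cost & yes & yes & no\\ \hline
First-order optimality condition & yes & yes & no\\ \hline
Continuity of the resolution cost & yes & yes & no\\ \hline
Power series for the deadlock size & yes & no & no\\ \hline
Smallness of the optimal interval & yes & no & no\\ \hline\hline
\end{tabular}
\caption{Ingredients of Three Derivations of the Frequency Bound}
\label{tab:compare}
\end{table}

Table~\ref{tab:compare} lists what each derivation uses. The price of doubling is a constant twice as large as the one given by the marginal cost rule. Comparing an optimum with a rescaled competitor is a common device, and changing a period by a factor of two is familiar from inventory theory, notably Roundy's power-of-two policies \cite{Roundy}. Our contribution is to observe that this comparison, with only the crudest cost estimates, proves the theorem. The convexity arguments that accompany it are standard.

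\section{Deadlock Growth and Deadlock Handling Cost}

Deadlocks form at random instants $S_1,S_2,\ldots$, and $N(t)$ counts those in $(0,t]$. We assume only that
\[
E\,N(t)=\lambda t\qquad (t\ge 0)
\]
for some $\lambda>0$. This includes the Poisson process of \cite{LCC}.

\begin{definition}
The age, or persistence time, of a deadlock is the time since it formed. At age $t$ it blocks $n_D(t)\le n$ processes and costs $C_R(t)$ messages to resolve. The function $C_R$ is nonnegative, nondecreasing and bounded, with limit $C_R(\infty)$.
\end{definition}

\begin{definition}
The schedule with interval $T>0$ runs detections at times $T,2T,\ldots$. Each costs $C_D>0$ messages, and every deadlock then present is resolved at once. The long-run mean average cost is
\[
C(T)=\limsup_{t\to\infty}\frac{E(\text{cost incurred in }(0,t])}{t}.
\]
The frequency $1/T^*$ is optimal if $C(T^*)\le C(T)$ for all $T>0$.
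\end{definition}

The upper limit is in fact a limit, as the proof of Lemma~\ref{lem:unique} shows. For the main theorem we take
\begin{equation}\label{eq:costs}
C_D=2n^2,\qquad C_R(t)\le c\,n\,n_D(t)^2,
\end{equation}
and impose the growth condition
\begin{equation}\label{eq:growth}
n_D(t)\le L\,n\,t\qquad(t\ge0),
\end{equation}
where $c$ and $L$ are positive constants independent of $n$ and $\lambda$.

Condition (\ref{eq:growth}) covers the whole setting of the original proof. That proof uses a power series $g(t)=c_1t+c_2t^2+\cdots$ whose coefficients are treated as independent of $n$ and $\lambda$. The series stands for $n_D(t)$ in Eq.~(20) of \cite{LCC} and for $n_D(t)/n$ from Eq.~(22) onward. On either reading, there is a fixed $\delta>0$ such that $n_D(t)\le ng(t)\le (c_1+1)nt$ for $t\le\delta$. For $t\ge\delta$ we have $n_D(t)\le n\le nt/\delta$. Thus (\ref{eq:growth}) holds with $L=\max\{c_1+1,1/\delta\}$. This uses nothing about $g$ except that $g(0)=0$ and $g'(0)=c_1$ is finite. The statement of Theorem~2 in \cite{LCC} leaves this uniformity in $n$ implicit, but an example in Section~4 shows that the bound fails without it.

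\section{Mathematical Analysis}

We start from two estimates that hold for any detection and resolution algorithms.

\begin{lemma}\label{lem:bounds}
For every $T>0$,
\[
\frac{C_D}{T}\;\le\; C(T)\;\le\;\frac{C_D}{T}+\lambda C_R(T).
\]
\end{lemma}
\noindent Proof: By time $t$ there have been $\lfloor t/T\rfloor$ detections and at most $N(t)$ resolutions. No deadlock is older than $T$ when resolved, so each resolution costs between $0$ and $C_R(T)$. Take expectations, divide by $t$, and let $t\to\infty$. \hfill$\blacksquare$

\medskip
The frequency bound needs nothing more. The next lemma answers the separate question of whether there is exactly one optimal frequency.

\begin{lemma}\label{lem:unique}
Suppose $C_R$ is strictly increasing and
\begin{equation}\label{eq:gap}
C_D<\lambda\xi\,\bigl(C_R(\infty)-C_R(\xi)\bigr)
\end{equation}
for some $\xi>0$. Then there is exactly one optimal frequency.
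\end{lemma}
\noindent Proof: The measure $A\mapsto E\,\#\{i:S_i\in A\}$ agrees with $\lambda\,dt$ on intervals, and so equals it. Hence $E\sum_i f(S_i)=\lambda\int_0^\infty f(t)\,dt$ for measurable $f\ge0$; this is Campbell's formula. A detection made $y$ time units after the previous one therefore has expected cost, resolutions included,
\begin{equation}\label{eq:F}
F(y)=C_D+\lambda\int_0^y C_R(t)\,dt .
\end{equation}
The expected cost by time $t$ is $\lfloor t/T\rfloor F(T)$, so $C(T)=F(T)/T$.

Thus $C$ is continuous, tends to $\infty$ as $T\to0$, and tends to $\lambda C_R(\infty)$ as $T\to\infty$. By Lemma~\ref{lem:bounds} and (\ref{eq:gap}), the value $C(\xi)$ lies below both limits, so $C$ attains a minimum $m$. The function $F(T)-mT$ is nonnegative and vanishes precisely at the minimizers. It is strictly convex, because $C_R$ is strictly increasing, so it vanishes only once. \hfill$\blacksquare$

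\medskip
Condition (\ref{eq:gap}) also underlies the existence proof in \cite[Eq.~(15)]{LCC}. We now come to the main theorem.

\begin{theorem}\label{thm:main}
Assume the message complexities (\ref{eq:costs}) and the growth condition (\ref{eq:growth}).
\begin{enumerate}
\item[(a)] For all $n$ and $\lambda$, every optimal frequency satisfies
\[
\frac1{T^*}\le(4cL^2\lambda n)^{1/3}.
\]
\item[(b)] If also $C_R$ is strictly increasing and $C_R(\infty)\ge bn^3$ for a constant $b>0$, then there is exactly one optimal frequency whenever $\lambda n>4L\sqrt{2c/b^3}$.
\end{enumerate}
\end{theorem}
\noindent Proof: The assumptions give $C_R(t)\le cL^2n^3t^2$.

(a) If $T$ is optimal, then by Lemma~\ref{lem:bounds},
\[
\frac{2n^2}{T}\;\le\;C(T)\;\le\;C(2T)\;\le\;\frac{n^2}{T}+4cL^2\lambda n^3T^2 .
\]
Hence $1/T^3\le4cL^2\lambda n$.

(b) Choose $\xi>0$ with $cL^2\xi^2=b/2$. The right side of (\ref{eq:gap}) is then at least $\lambda\xi bn^3/2$. This exceeds $2n^2$ when $\lambda n>4/(b\xi)=4L\sqrt{2c/b^3}$, and Lemma~\ref{lem:unique} applies. \hfill$\blacksquare$

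\medskip
The two extra hypotheses in (b) are those used in the proof of \cite[Lemma~1]{LCC}, on which the original argument relies. Theorem~\ref{thm:main} therefore recovers the original result, with explicit constants. Part (a) uses only the inequality $C(T)\le C(2T)$, so it also shows that any frequency above the threshold is strictly improved by halving it.

The exponent $1/3$ cannot be lowered. To see this we use the usual first-order condition \cite{Berg,LM}, which has played no part so far.

\begin{corollary}\label{cor:sharp}
Let $C_D=2n^2$, $C_R(t)=cn\,n_D(t)^2$ and $n_D(t)=ng(t)$. Here $g:[0,\infty)\to[0,1]$ is a fixed, continuous, strictly increasing function with $g(0)=0$ and $g'(0)=a\in(0,\infty)$. Then, as $\lambda n\to\infty$,
\[
\frac1{T^*}\sim\Bigl(\frac{ca^2\lambda n}{3}\Bigr)^{1/3}.
\]
\end{corollary}
\noindent Proof: Condition (\ref{eq:growth}) holds as in Section~3, so Theorem~\ref{thm:main}(b) with $b=cg(\infty)^2$ supplies $T^*$ for large $\lambda n$. By (\ref{eq:F}), the equation $C'(T^*)=0$ reads
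\[
B(T^*)=\frac{2}{c\lambda n},\qquad\text{where}\quad B(T)=\int_0^T\bigl(g(T)^2-g(t)^2\bigr)\,dt .
\]
Since $B$ is positive and increasing on $(0,\infty)$, this forces $T^*\to0$. From $g(t)\sim at$ we get $B(T)\sim\frac23a^2T^3$ as $T\to0$, and the claim follows. \hfill$\blacksquare$

\medskip
Two examples illustrate the role of the growth condition. First, keep the message complexities of Corollary~\ref{cor:sharp}, but let $n_D(t)=ng(\sqrt n\,t)$ with $g(t)=1-e^{-t}$. For each $n$, this size function is analytic, vanishes at $0$, has positive derivative and is bounded by $n$. By (\ref{eq:F}), $C(T)$ is $\sqrt n$ times the cost in Corollary~\ref{cor:sharp} with interval $\sqrt n\,T$ and rate $\lambda/\sqrt n$. For fixed $\lambda$ and $n\to\infty$, therefore,
\[
\frac1{T^*}\sim\sqrt n\,\Bigl(\frac{c\lambda\sqrt n}{3}\Bigr)^{1/3}=\Bigl(\frac{c\lambda}{3}\Bigr)^{1/3}n^{2/3}.
\]
So the cube-root bound is false if nothing restricts how the growth of a deadlock depends on $n$.

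Second, the numerical example in \cite{LCC} has $C_D=n^2$ and $C_R(t)=n^3(1-e^{-t})$. This resolution cost is linear rather than quadratic near $0$, so it lies outside both the original proof and Theorem~\ref{thm:main}. Its first-order condition is $1-(1+T^*)e^{-T^*}=1/(\lambda n)$, which gives $T^*\sim\sqrt{2/(\lambda n)}$. For $\lambda=1$ and $n=1000$ this expression is $0.0447$, close to the tabulated value $0.0454$.

Finally, the convexity of $F$ also yields the comparison of fixed and random schedules in \cite[Theorem~3]{LCC} and \cite{LM}.

\begin{theorem}\label{thm:random}
Let the intervals between detections be independent copies of a positive random variable $Y$ with finite mean $T$, independent of deadlock formation. Their long-run mean average cost $C_Y$ satisfies $C_Y\ge C(T)$. If $C_R$ is strictly increasing, equality holds only when $Y=T$ almost surely.
\end{theorem}
\noindent Proof: Given the detection times, an interval of length $y$ has expected cost $F(y)$, and $E\,F(Y)<\infty$ because $C_R$ is bounded. We use the renewal reward theorem \cite[Section~3.6]{Ross}: for iid pairs of cycle lengths and rewards with finite means, the expected reward per unit time tends to the mean reward divided by the mean length. Together with Jensen's inequality it gives
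\[
C_Y=\frac{E\,F(Y)}{T}\ge\frac{F(T)}{T}=C(T).
\]
If $F$ is strictly convex, the inequality is strict unless $Y$ is almost surely constant. \hfill$\blacksquare$

\section{Conclusion}

With the message complexities (\ref{eq:costs}) and the growth condition (\ref{eq:growth}), the cube-root bound follows from the fact that an optimal schedule cannot gain by skipping every second detection. The exponent comes from weighing a saving of $n^2/T$ against a resolution cost of order at most $\lambda n^3T^2$. The exact cost function enters only in the further questions of existence, uniqueness, the leading constant and random scheduling.

To apply the bound within this model, one needs the mean rate of deadlock formation and a limit on how fast a deadlock spreads, but no test of the Poisson hypothesis. The model does assume that the formation rate is unaffected by the schedule. Allowing it to depend on the number of processes already blocked would be a natural next step.

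\end{document}
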